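\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{asp}{Assumption}

\begin{document}

\title[Exact conditions for universal consistency]{Degrees of freedom of kernel machines\\ and exact conditions for universal consistency}
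\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learning rule is universally consistent if its risk approaches the optimal one under every distribution. For classical local averaging rules, the smoothing parameters with this property are known exactly. For support vector machines and related methods, the available conditions on the regularization parameter $\lambda_n$ are only sufficient. We prove that, for every continuous universal kernel on an infinite compact metric space, kernel ridge regression, clipped or used as a classifier, is universally consistent if and only if $\lambda_n\to0$ and its expected degrees of freedom are $o(n)$ under every input distribution. The same condition is sufficient for the hinge and logistic losses, and it is also necessary for them when the kernel is Gaussian or Sobolev. In particular, given $\lambda_n\to0$, the Gaussian support vector machine on $[0,1]^d$ is universally consistent exactly when $\log(1/\lambda_n)=o(n^{1/d}\log n)$.
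\end{abstract}

\maketitle

\section{Introduction}

A kernel machine selects a function in a reproducing kernel Hilbert space (RKHS) by minimizing its average loss on $n$ examples plus $\la_n$ times its squared norm. The most basic guarantee for such a rule is universal consistency. For local averaging rules, the parameters that give this guarantee are characterized by so-called equivalence theorems. The number of nearest neighbors must satisfy $k_n\to\infty$ and $k_n/n\to0$ \cite{stone,dgkl}, and the bandwidth of a moving window must satisfy $h_n\to0$ and $nh_n^d\to\infty$ \cite{dk}. The corresponding problem for kernel machines is to determine how fast $\la_n$ may decay.

Sufficient conditions have a long history. Universal consistency of support vector machines (SVM) was established in \cite{st02,st05,zhang04}, and for the usual losses it holds when $\la_n\to0$ and $n\la_n\to\infty$ \cite{zhang04}. Clipping and entropy estimates allow faster decay for specific kernels. The oracle inequalities of \cite[Chapter 7]{sc} cover $n^{2s/d}\la_n\to\infty$ for Sobolev kernels of order $s$, and every polynomial decay for the Gaussian kernel. With the sharp Gaussian covering numbers of \cite{kuhn}, a covering argument reaches $\log(1/\la_n)\approx n^{1/(d+1)}$, up to logarithmic factors. For the square loss, upper bounds in terms of the effective dimension, or degrees of freedom, go back to \cite{zhang05,cdv}.

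Much less is known in the opposite direction. Kernel interpolation of noisy data is inconsistent in fixed dimension for Laplace and Sobolev kernels \cite{rz,buch}, and for shift-invariant kernels on grids \cite{bbp}. The closest result to ours is \cite{haas}, which extends the Sobolev case to estimators that overfit under a norm bound. All these theorems concern the mean squared error for particular families of kernels. They do not decide the question for classification, where only the sign of the estimate matters. Indeed, a classifier can be consistent while the underlying regression estimate is not \cite{muthu}. Nor do many degrees of freedom by themselves imply inconsistency, since overfitting can be benign \cite{bllt,haas}. We are not aware of a necessary and sufficient condition for the SVM with any of the standard kernels.

In this paper we prove such conditions. Our criterion is that $\la_n\to0$ and that the expected degrees of freedom are $o(n)$ under every input distribution. For \emph{every} continuous universal kernel, we show that it is equivalent to the universal consistency of kernel ridge regression, clipped or used as a classifier (Theorem~\ref{thm:ls}). For a class of losses that includes the hinge and logistic losses, it is always sufficient, and it is equivalent to universal consistency on the training inputs (Theorem~\ref{thm:general}). For all these losses we then determine three exact thresholds on $[0,1]^d$. Given $\la_n\to0$, universal consistency holds
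\begin{itemize}
\item for the Gaussian kernel, if and only if $\log(1/\la_n)=o(n^{1/d}\log n)$;
\item for a Sobolev kernel of order $s$, if and only if $n^{2s/d}\la_n\to\infty$;
\item for all continuous universal kernels at once, if and only if $\liminf n\la_n>0$.
\end{itemize}
The one case we leave undecided, which concerns other kernels with a non-quadratic loss, is described in Remark~\ref{rmk:gap}.

Section~\ref{sec:prelim} fixes the setting and outlines the argument. Section~\ref{sec:df} introduces degrees of freedom and derives an oracle inequality. Section~\ref{sec:drops} builds the distributions on which a kernel machine fails. The equivalence theorems are proved in Section~\ref{sec:main}, and the explicit thresholds in Section~\ref{sec:examples}. Appendix~\ref{sec:app} contains auxiliary estimates, and Table~\ref{tab} lists the recurring symbols.

\begin{table}[h]
\caption{Notation}\label{tab}
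\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\textsf{symbol} & \textsf{definition} & \textsf{symbol} & \textsf{definition}\\ \hline
$\hh$, $\|\cdot\|$ & RKHS of $K$ and its norm & $\tau_n$ & $n\la_n$\\
$K_x$ & $K(\cdot,x)$ & $\df(\bx;\tau)$ & degrees of freedom of $\bx$\\
$K[\bx]$ & Gram matrix of the tuple $\bx$ & $e_\mu(m,\tau)$ & mean leverage under $\mu$\\
$[u]_M$ & $u$ clipped to $[-M,M]$ & $P_{\mu,\delta}$ & inputs $\mu$, labels of mean $\delta$\\
$|\cdot|$ & Euclidean norm & $B(z,r)$ & open ball in $\xx$\\ \hline
\end{tabular}
\end{table}

\section{Preliminary Discussion}\label{sec:prelim}

We first define the estimators and the notions of consistency, and then explain how the necessary conditions are obtained.

\subsection*{Kernel machines}
The following assumption is in force throughout.

\begin{asp}\label{asp}
The input space $\xx$ is an infinite compact metric space. The kernel $K$ is continuous and universal, that is, its RKHS $\hh$ is dense in $C(\xx)$. The loss $\varphi:\R\to[0,\infty)$ is convex and differentiable at $0$, with $a=-\varphi'(0)>0$. Moreover, there is $C_\varphi$ such that $p^2\le C_\varphi(1+\varphi(u))$ for all $u\in\R$ and $p\in\partial\varphi(u)$.
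\end{asp}

The hinge loss $(1-u)_+$, its square, the logistic loss and the square loss $(1-u)^2$ all qualify. Since $\varphi$ is convex and differentiable at $0$,
\[
\omega(\gamma)=\sup\{|p+a| : p\in\partial\varphi(u),\ |u|\le\gamma\}\longrightarrow0\qquad\text{as }\gamma\to0 .
\]

\begin{dfn}[Kernel machine]
Fix a sequence $\la_n>0$ and let $\tau_n=n\la_n$. Given inputs $\bx\in\xx^n$ and labels $y\in\{\pm1\}^n$, the kernel machine returns the unique minimizer $f_n$ over $\hh$ of
\[
\sum_{i=1}^n\varphi(y_if(x_i))+\tau_n\|f\|^2 .
\]
\end{dfn}

The hinge loss gives the SVM without offset. The square loss gives kernel ridge regression, which we also apply to real labels by writing the loss as $(f(x_i)-y_i)^2$. Comparison with $f=0$ yields
\begin{equation}\label{eq:apriori}
\sum_{i=1}^n\varphi(y_if_n(x_i))+\tau_n\|f_n\|^2\le n\varphi(0),
\end{equation}
and the first order condition yields the representer formula
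\begin{equation}\label{eq:rep}
2\tau_nf_n=\sum_{i=1}^n\beta_iK_{x_i},\qquad \beta_i\in-y_i\,\partial\varphi(y_if_n(x_i)).
\end{equation}
The objective is strongly convex, and it depends continuously on $\bx$, uniformly on bounded subsets of $\hh$. Hence $f_n\in\hh$ is a continuous function of $\bx$ for fixed labels.

\subsection*{Universal consistency}
Let the examples be drawn independently from a distribution $P$ with input marginal $P_\xx$, and fix a version $\eta$ of $\E[y\mid x]$. With $\sgn0=1$, define
\[
\mathcal E_\mu(f)=\int|\eta|\,\mathbf 1\{\sgn f\ne\sgn\eta\}\,d\mu .
\]
For $\mu=P_\xx$, this is the misclassification probability of $\sgn f$ minus the Bayes risk. We denote by $\widehat\mu$ the empirical measure of the training inputs.

\begin{dfn}[Universal consistency]
The kernel machine is \emph{universally consistent} if $\E\,\mathcal E_{P_\xx}(f_n)\to0$ for every $P$ on $\xx\times\{\pm1\}$. It is \emph{universally consistent in sample} if $\E\,\mathcal E_{\widehat\mu}(f_n)\to0$ for every such $P$.
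\end{dfn}

Most of our counterexamples have the form $P_{\mu,\delta}$, where the input has law $\mu$ and the label is independent of it, with mean $\delta>0$. If $x_0$ is a fresh input, the two expected excess risks are then
\begin{equation}\label{eq:excess}
\delta\,\PP(f_n(x_0)<0)\qquad\text{and}\qquad\delta\,\PP(f_n(x_1)<0).
\end{equation}

\subsection*{From degrees of freedom to inconsistency}
The degrees of freedom are the sum of the leverages of the training points. High leverage may come from narrow spikes that no test point sees, and then it does no harm. What we exploit is a \emph{drop} in leverage, where the mean leverage is substantial with $n/R$ points and small with $n$ points. We show that a drop forces the machine to disagree with the Bayes classifier on a fixed fraction of the training inputs.

If the degrees of freedom are not $o(n)$, drops arise in one of two ways. Either arbitrarily small pieces of some closed set carry a number of degrees of freedom proportional to $n$, or conditioning on a small set produces a drop. In the first case we use atomic measures, for which errors on training inputs are also test errors, and we combine infinitely many sample sizes by Baire's theorem. In the second case we reach test errors through an entropy bound or, for the square loss, through an exact identity.

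\section{Degrees of Freedom and an Oracle Inequality}\label{sec:df}

Tuples of points may contain repetitions, and $(\bx,\bz)$ denotes concatenation.

\begin{dfn}[Degrees of freedom]
Let $\bx\in\xx^m$ and $\tau>0$. The \emph{leverages} of the points of $\bx$ are the diagonal entries of $K[\bx](K[\bx]+\tau)^{-1}$, and $\df(\bx;\tau)$ is their sum. We write $\ell(z\mid\bx)$ for the leverage of $z$ in $(\bx,z)$. The \emph{mean leverage} of a probability measure $\mu$ is
\[
e_\mu(m,\tau)=\frac1m\,\E\df(\bx;\tau)\in[0,1],\qquad\bx\sim\mu^{\otimes m}.
\]
\end{dfn}

Our criterion, which does not involve the loss, is
\begin{equation}\label{DF}
\la_n\to0\quad\text{and}\quad e_\mu(n,\tau_n)\to0\ \text{ for every Borel probability measure $\mu$ on $\xx$}.\tag{DF}
\end{equation}

\begin{rmk}
No uniformity in $\mu$ is required. If $\xx$ is countable, a sample contains $o(n)$ distinct points on average, so \eqref{DF} reduces to $\la_n\to0$.
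\end{rmk}

\begin{lem}\label{lem:df}
For every $\tau>0$, the following statements hold.
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=3pt]
\item Appending points does not increase any leverage, and
$\df(\bx;\tau)\le\df((\bx,\bz);\tau)\le\df(\bx;\tau)+\df(\bz;\tau)$.
Moreover, $e_\mu(m,\tau)$ is nonincreasing in $m$.
\item If $K[\bx]=A+B$ with $A,B\succeq0$, then $\df(\bx;\tau)\le\rank A+\tr B/\tau$. In particular, $\df(\bx;\tau)\le\dim V+\tau^{-1}\sum_i\dist(K_{x_i},V)^2$ for every subspace $V\subset\hh$.
\item If $\bx^1,\dots,\bx^R$ are subtuples of $\bx$ with disjoint index sets, then $R\df(\bx;R\tau)\ge\sum_j\df(\bx^j;\tau)$.
\item If $\nu$ is the average of the empirical measures of $\bz^1,\dots,\bz^L\in\xx^m$, then $L^{-1}\sum_l\df(\bz^l;\tau)\le2m\,e_\nu(m,\tau)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Sigma_\bx=\sum_iK_{x_i}\otimes K_{x_i}$ and $F(t)=t/(t+\tau)$. The leverage of $x_i$ equals $\langle K_{x_i},(\Sigma_\bx+\tau)^{-1}K_{x_i}\rangle$, and $\df(\bx;\tau)=\tr F(\Sigma_\bx)$. Appending points increases $\Sigma_\bx$, and $e_\mu(m,\tau)$ is the expected leverage of $x_1$. This gives (i). For (ii), note that
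\[
\tr(A+B)(A+B+\tau)^{-1}\le\tr A(A+\tau)^{-1}+\tr B/\tau ,
\]
and split each $K_{x_i}$ along $V$ and $V^\perp$. For (iii), we have $\df(\bx;R\tau)=\tr F(\Sigma_\bx/R)$ and $\Sigma_\bx\succeq\sum_j\Sigma_{\bx^j}$, and $\tr F$ is monotone and concave. For (iv), draw $\bx\sim\nu^{\otimes m}$. By (i),
\[
\df(\bz^l;\tau)\le\df((\bx,\bz^l);\tau)\le\df(\bx;\tau)+\sum_{i=1}^m\ell(z^l_i\mid\bx).
\]
Averaged over $l$ and $\bx$, the right side becomes $m\,e_\nu(m,\tau)+m\,e_\nu(m+1,\tau)$.
\end{proof}

The next estimate follows the clipping method of \cite[Chapter 7]{sc}, with degrees of freedom in place of entropy numbers. We write $L_\mu(f)=\int\E[\varphi(yf(x))\mid x]\,d\mu(x)$.

\begin{prop}[Oracle inequality]\label{prop:oracle}
For every $\eps>0$ there are $M$ and $C$, depending only on $\eps$ and $\varphi$, such that for all $P$, all $n$, all $g\in\hh$ and $\mu\in\{P_\xx,\widehat\mu\}$,
\[
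\E\bigl[L_\mu([f_n]_M)+\la_n\|f_n\|^2\bigr]\le L_{P_\xx}(g)+\la_n\|g\|^2+\eps+C\,e_{P_\xx}(n,\tau_n).
\]
For kernel ridge regression with labels in $[-1,1]$, the same holds with $M=1$.
\end{prop}

\begin{proof}
The loss is decreasing on $(-\infty,0]$, and at $+\infty$ it is either eventually nondecreasing or convergent. Hence $\varphi([u]_M)\le\varphi(u)+\eps/2$ for all $u$, once $M$ is large. By optimality of $f_n$,
\[
\frac1n\sum_i\varphi(y_i[f_n(x_i)]_M)+\la_n\|f_n\|^2\le\frac1n\sum_i\varphi(y_ig(x_i))+\la_n\|g\|^2+\frac\eps2 .
\]
In view of \eqref{eq:apriori}, it remains to bound
\[
\E\sup_{\la_n\|f\|^2\le\varphi(0)}\Bigl(L_\mu([f]_M)-\frac1n\sum_i\varphi(y_i[f(x_i)]_M)\Bigr).
\]
We symmetrize, conditionally on $\bx$ if $\mu=\widehat\mu$, and use the contraction principle, since $\varphi$ is Lipschitz on $[-M,M]$. Lemma~\ref{lem:rad} then gives the bound $\eps/2+C\,e_{P_\xx}(n,\tau_n)$. For labels in $[-1,1]$, argue in the same way from $([u]_1-y)^2\le(u-y)^2$.
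\end{proof}

\section{Leverage Drops and Rich Sets}\label{sec:drops}

Throughout this section we assume that $\la_n\to0$.

\subsection*{Leverage drops}

\begin{dfn}[Drop]
Let $c,\theta>0$, and let $R\le n$ be a positive integer. A probability measure $\nu$ has a \emph{$(c,\theta,R)$-drop at $n$} if
\[
e_\nu(\lfloor n/R\rfloor,\tau_n)\ge c\qquad\text{and}\qquad e_\nu(n,\tau_n)\le\theta .
\]
\end{dfn}

When the labels are almost pure noise, the second inequality makes the penalty small. The first one makes it large, unless $f_n$ is negative at many training inputs.

\begin{prop}[Drops force errors]\label{prop:drop}
For every $c>0$ there is $\theta(c)>0$ with the following property. For every $R$ there are $\delta,\gamma,q\in(0,1)$ and $n_0$ such that, whenever $\nu$ has a $(c,\theta(c),R)$-drop at some $n\ge n_0$,
\[
\PP(f_n(x_1)<-\gamma)\ge q\qquad\text{under }P_{\nu,\delta}.
\]
\end{prop}

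\begin{proof}
We omit the index $n$ from $f_n$, $\la_n$ and $\tau_n$.

\emph{The penalty is small.}
Let $\eps=a^2c/96$, let $C$ be given by Proposition~\ref{prop:oracle}, and set $\theta(c)=\eps/C$. Suppose that $\delta\le\min\{1/2,\eps/\varphi(0)\}$. Since $\varphi$ is convex and nonnegative,
\[
\tfrac{1+\delta}2\varphi(u)+\tfrac{1-\delta}2\varphi(-u)\ge(1-\delta)\varphi(0)\qquad\text{for all }u .
\]
Proposition~\ref{prop:oracle} with $g=0$ therefore gives $\E\la\|f\|^2\le3\eps$, that is,
\begin{equation}\label{eq:small}
4\,\E\la\|f\|^2\le a^2c/8 .
\end{equation}

\emph{The coefficients follow the labels.}
Fix $\bx$, and let $\E_y$ denote expectation over the labels. For a random vector $v\in\R^n$, put $\|v\|_r=(n^{-1}\E_y\sum_i|v_i|^r)^{1/r}$. From now on, $C$ denotes constants that depend only on $\varphi$ and $K$. Let $p(\bx)$ be the expected fraction of indices with $f(x_i)<-\gamma$, and set
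\[
\zeta_i=ay_i-\beta_i,
\]
with $\beta$ as in \eqref{eq:rep}. Assumption~\ref{asp} and \eqref{eq:apriori} give $\|\zeta\|_2\le C$. If $f(x_i)\ge-\gamma$, the monotonicity of $\partial\varphi$ gives $\zeta_i\ge-\omega(\gamma)$, for either value of $y_i$. By the Cauchy--Schwarz inequality, the negative part of $\zeta$ thus satisfies
\[
\|\zeta_-\|_1\le\omega(\gamma)+C\sqrt{p(\bx)} .
\]
By universality, we can fix $g\in\hh$ with $1\le g\le2$. From \eqref{eq:rep} and \eqref{eq:apriori},
\[
\|\zeta_+\|_1-2\|\zeta_-\|_1\le\frac1n\E_y\sum_i\zeta_ig(x_i)\le2a\delta-2\la\,\E_y\langle f,g\rangle\le C(\delta+\sqrt\la).
\]
Consequently,
\begin{equation}\label{eq:zeta}
\|\zeta\|_1\le C\bigl(\delta+\sqrt\la+\omega(\gamma)+\sqrt{p(\bx)}\bigr).
\end{equation}

\emph{The penalty is large.}
Let $G=R\,K[\bx](K[\bx]+R\tau)^{-1}$. Then $0\preceq G\preceq R$, $G\preceq K[\bx]/\tau$ and $\tr G=R\df(\bx;R\tau)$. By \eqref{eq:rep},
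\[
4\tau\|f\|^2=\frac1\tau\,\beta^\top K[\bx]\beta\ge\beta^\top G\beta\ge a^2y^\top Gy-2a\,\zeta^\top Gy .
\]
Write $y=\xi+\delta\mathbf 1$ with $\xi$ centered. Then $\E_y\,y^\top Gy\ge\frac34\tr G$. The rows of $G$ have Euclidean norm at most $R$, so $\|G\xi\|_4\le CR$ by Lemma~\ref{lem:pz}. Also $\|G\mathbf 1\|_2\le R$. H\"older's inequality and $\|\zeta\|_{4/3}^2\le\|\zeta\|_1\|\zeta\|_2$ now give
\[
\frac1n\E_y|\zeta^\top Gy|\le\|\zeta\|_{4/3}\|G\xi\|_4+\delta\|\zeta\|_2\|G\mathbf 1\|_2\le CR\bigl(\|\zeta\|_1^{1/2}+\delta\bigr).
\]
We insert \eqref{eq:zeta} and average over $\bx$. Lemma~\ref{lem:df}(iii) gives $\E\tr G\ge R\lfloor n/R\rfloor c\ge cn/2$. With $p=\E\,p(\bx)=\PP(f(x_1)<-\gamma)$, Jensen's inequality yields
\[
4\,\E\la\|f\|^2\ge\tfrac38a^2c-CR\bigl(\delta+\sqrt\la+\omega(\gamma)+\sqrt p\bigr)^{1/2}.
\]
Together with \eqref{eq:small}, this shows that $\delta+\sqrt\la+\omega(\gamma)+\sqrt p\ge b$, where $b\in(0,1)$ depends only on $c,R,\varphi,K$. Choose $\delta$, $\gamma$ and $n_0$ so that the first three terms sum to at most $b/2$. Then $p\ge b^2/4$.
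\end{proof}

\subsection*{Rich sets}
For $A\subset\xx$, let $D_n(A)=n^{-1}\sup_{\bx\in A^n}\df(\bx;\tau_n)$, with $D_n(\emptyset)=0$.

\begin{dfn}[Rich set]
A nonempty closed set $Y\subset\xx$ is \emph{rich} if there is $c>0$ such that, for all finite families $z_1,\dots,z_L\in Y$ and all $r>0$, infinitely many $n$ satisfy
\[
D_n(Y\cap B(z_l,r))>c,\qquad l=1,\dots,L .
\]
\end{dfn}

\begin{prop}[Rich sets prevent consistency]\label{prop:rich}
If a rich set exists, the kernel machine is neither universally consistent nor universally consistent in sample.
\end{prop}

\begin{proof}
Let $Y$ be rich with constant $c$. Put $\theta=\theta(c/8)$, fix an integer $R\ge1/\theta$, and take $\delta,\gamma,q,n_0$ from Proposition~\ref{prop:drop}. Let $\mathcal P$ be the set of probability measures on $Y$ with the Wasserstein distance $W_1$. This metric space is compact and carries the weak topology. Define
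\[
J_n(\mu)=\min\{\PP(f_n(x_0)<0),\ \PP(f_n(x_1)<0)\}\qquad\text{under }P_{\mu,\delta}.
\]
For fixed labels both events are open in $Y^{n+1}$, so $J_n$ is lower semicontinuous. Hence the sets
\[
O_N=\{\mu\in\mathcal P: J_n(\mu)>q^2/4\text{ for some }n\ge N\}
\]
are open. We show that they are dense. Baire's theorem then provides a measure in their intersection, and the claim follows from \eqref{eq:excess}.

\emph{An atomic measure with a drop.}
Empirical measures are dense in $\mathcal P$. Let $\mu_0$ be the empirical measure of $z_1,\dots,z_L\in Y$, and let $r>0$. For arbitrarily large $n$, there are tuples $\bz^l\in(Y\cap B(z_l,r))^n$ with $\df(\bz^l;\tau_n)>cn$. Let $\nu$ be the average of their empirical measures, and let $m=\lfloor n/R\rfloor$. By Lemma~\ref{lem:df}(i) and (iv),
\[
e_\nu(m,\tau_n)\ge e_\nu(n,\tau_n)\ge c/2 .
\]
Draw $\mathbf u\sim\nu^{\otimes m}$, and let $\mu$ be its empirical measure. With probability at least $c/4$, we have $\df(\mathbf u;\tau_n)\ge cm/4$. Each $u_j$ lies within $r$ of a uniformly chosen $z_l$, so $W_1(\mu,\mu_0)\le2r$ with probability tending to one. For large $n\ge\max\{N,n_0\}$, we can thus fix $\mathbf u$ with both properties. Then $e_\mu(m,\tau_n)\ge c/8$ by Lemma~\ref{lem:df}(iv), and $e_\mu(n,\tau_n)\le m/n\le\theta$ by Lemma~\ref{lem:df}(ii). Proposition~\ref{prop:drop} gives $\PP(f_n(x_1)<0)\ge q$.

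\emph{From training inputs to test inputs.}
Sample from $\mu$ by drawing indices $j\le m$ uniformly, and let $S_j$ count how often $j$ occurs in the training sample. Then $\E S_j^2\le2(n/m)^2$. By the Cauchy--Schwarz inequality,
\[
q^2\le\Bigl(\E\sum_{j=1}^m\frac{S_j}n\,\mathbf 1\{f_n(u_j)<0\}\Bigr)^2\le2\,\PP(f_n(x_0)<0).
\]
So $J_n(\mu)\ge q^2/2$, and $\mu\in O_N$.
\end{proof}

In the absence of rich sets, a single measure has drops at infinitely many sample sizes.

\begin{prop}[Drops by conditioning]\label{prop:cond}
Suppose that no rich set exists, and that $e_\mu(n,\tau_n)\ge2c>0$ for some $\mu$ and all $n$ in an infinite set $\mathcal N$. Then, for every $\theta>0$, there are $\nu$ and $R$ such that $\nu$ has a $(c,\theta,R)$-drop at infinitely many $n\in\mathcal N$.
\end{prop}

\begin{proof}
Fix a free ultrafilter containing $\mathcal N$, and take all limits along it. Call a Borel set $A$ \emph{small} if $\lim D_n(A)\le\theta/2$. Borel subsets of small sets are small. Among the countable unions of small sets, let $W$ have maximal $\mu$-measure.

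We claim that $\mu(W)=1$. Otherwise, let $Y$ be the support of the restriction of $\mu$ to $\xx\setminus W$. For $z\in Y$ and $r>0$, the set $Y\cap B(z,r)$ has positive measure outside $W$, so it is not small. A finite intersection of members of the ultrafilter is infinite. Hence $Y$ is rich with constant $\theta/2$, contrary to the hypothesis.

Thus there are disjoint small sets $A_1,\dots,A_L$ of positive measure whose union has measure at least $1-c/2$. For $\bx\sim\mu^{\otimes n}$, let $\bx^A$ consist of the points that fall in $A$. By Lemma~\ref{lem:df}(i),
\[
\sum_{l=1}^L\lim\frac1n\E\df(\bx^{A_l};\tau_n)\ge\frac{3c}2 .
\]
So one of these sets, say $A$, satisfies $\lim n^{-1}\E\df(\bx^A;\tau_n)\ge\frac{3c}2\mu(A)$.

Let $\nu=\mu(\cdot\mid A)$, fix an integer $R>1/\mu(A)$, and let $m=\lfloor n/R\rfloor$. The length $S$ of $\bx^A$ is binomial, and $\PP(S<m)\to0$. Given $S$, the tuple $\bx^A$ is a sample from $\nu$. Since the mean leverage is nonincreasing,
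\[
\frac1n\E\df(\bx^A;\tau_n)\le\mu(A)\,e_\nu(m,\tau_n)+\PP(S<m).
\]
Therefore $\lim e_\nu(m,\tau_n)\ge3c/2$, while $\lim e_\nu(n,\tau_n)\le\lim D_n(A)\le\theta/2$.
\end{proof}

\section{Equivalence Theorems for Kernel Machines}\label{sec:main}

We begin with the easy half of \eqref{DF}.

\begin{lem}\label{lem:zero}
Universal consistency and universal consistency in sample each imply $\la_n\to0$.
\end{lem}

\begin{proof}
Suppose that $\la_n\ge\la>0$ along a subsequence, and fix $\gamma>0$ with $\omega(\gamma)\le a/2$. Let $z$ be an accumulation point of $\xx$. By universality $K(z,z)>0$, so we can choose $z'\ne z$ with
\[
K(z,z')\ge K(z',z')/2>0,\qquad\|K_z-K_{z'}\|\sqrt{\varphi(0)/\la}\le\gamma .
\]
Let $P$ give mass $9/10$ to $(z,1)$ and $1/10$ to $(z',-1)$, and let $n_+$ and $n_-$ be the corresponding counts. If $f_n(z')\le0$, then $f_n(z)\le\gamma$ by \eqref{eq:apriori}. In that case $\beta_i\ge a/2$ at $z$ and $\beta_i\ge-a$ at $z'$, so \eqref{eq:rep} gives
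\[
0\ge2\tau_nf_n(z')\ge aK(z',z')(n_+/4-n_-).
\]
The probability of this inequality tends to zero. Hence $z'$ is misclassified with probability tending to one along the subsequence.
\end{proof}

Let $\Ent(\eps)$ be the logarithm of the least number of sup-norm balls of radius $\eps$ that cover the unit ball of $\hh$.

\begin{thm}[General losses]\label{thm:general}
Under Assumption~\ref{asp}, the following statements hold.
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=3pt]
\item Condition \eqref{DF} implies universal consistency.
\item Condition \eqref{DF} is equivalent to universal consistency in sample.
\item Suppose that, for $n$ in an infinite set $\mathcal N$, the sequence $e_\mu(n,\tau_n)$ is bounded away from zero for some $\mu$, and $\Ent(\eps\sqrt{\la_n})=O(n)$ for each $\eps>0$. Then the machine is not universally consistent.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Sufficiency of \eqref{DF}.}
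Let $L^*_\mu$ be the infimum of $L_\mu$ over Borel functions. It is the $\mu$-integral of the pointwise infimum, so $\E L^*_{\widehat\mu}=L^*_{P_\xx}$. By clipping, Lusin's theorem and universality, $\inf_{g\in\hh}L_{P_\xx}(g)=L^*_{P_\xx}$. By \cite[Theorems 1 and 2]{bjm}, there is a convex function $\psi$ on $[0,1]$, depending only on $\varphi$, with $\psi(0)=0$ and $\psi>0$ elsewhere, such that
\[
\psi(\mathcal E_\mu(f))\le L_\mu(f)-L^*_\mu\qquad\text{for all $\mu$ and all Borel $f$}.
\]
Clipping preserves signs. Thus Proposition~\ref{prop:oracle} and Jensen's inequality give $\limsup\psi(\E\,\mathcal E_\mu(f_n))\le\eps$ for $\mu\in\{P_\xx,\widehat\mu\}$ and all $\eps>0$. This proves (a) and one implication of (b).

\emph{Necessity in sample.}
By Lemma~\ref{lem:zero} and Proposition~\ref{prop:rich}, in the rest of the proof we may assume that $\la_n\to0$ and that no rich set exists. Suppose that $e_\mu(n,\tau_n)\ge2c>0$ on an infinite set $\mathcal N$. Apply Proposition~\ref{prop:cond} with $\theta=\theta(c)$, and then Proposition~\ref{prop:drop}. We obtain a fixed distribution $P_{\nu,\delta}$ and $\gamma,q>0$ such that
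\begin{equation}\label{eq:insample}
\PP(f_n(x_1)<-\gamma)\ge q\qquad\text{for infinitely many }n\in\mathcal N .
\end{equation}
By \eqref{eq:excess}, this completes (b).

\emph{Necessity under the entropy bound.}
For $n$ as in \eqref{eq:insample}, with probability at least $q/2$ there are at least $qn/2$ indices with $f_n(x_i)<-\gamma$. By hypothesis, the ball $\{\la_n\|f\|^2\le\varphi(0)\}$ has a sup-norm $\gamma/2$-net with at most $e^{Cn}$ elements. Let $g$ be an element closest to $f_n$. Then the set $\{g<-\gamma/2\}$ contains those inputs, and it is contained in $\{f_n<0\}$.

A fixed set of $\nu$-measure at most $p$ contains $qn/2$ sample points with probability at most $2^np^{qn/2}$. Choose $p>0$ with $2e^Cp^{q/2}<1$. A union bound over the net shows that $\nu(f_n<0)>p$ with probability at least $q/2-o(1)$. This proves (c).
\end{proof}

For the square loss, no entropy bound is needed.

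\begin{thm}[Equivalence theorem for kernel ridge regression]\label{thm:ls}
Let $K$ be a continuous universal kernel on an infinite compact metric space, and let $f_n$ be the kernel ridge regression estimate with parameters $\la_n>0$. The following statements are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=3pt]
\item Condition \eqref{DF} holds.
\item $\E\int([f_n]_1-\eta)^2\,dP_\xx\to0$ for every distribution $P$ on $\xx\times[-1,1]$.
\item The classifier $\sgn f_n$ is universally consistent.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition~\ref{prop:oracle} and the density of $\hh$ in $L^2(P_\xx)$ show that (a) implies (b). Since $\mathcal E_\mu(f)\le\int|[f]_1-\eta|\,d\mu$, (b) implies (c).

Suppose that (c) holds and (a) fails. By Lemma~\ref{lem:zero} and Proposition~\ref{prop:rich}, $\la_n\to0$ and no rich set exists. By Proposition~\ref{prop:cond}, some measure $\nu$ has a $(c,c/4,R)$-drop at every $n$ in an infinite set $\mathcal N$. Necessarily $R\ge2$.

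\emph{An identity for the prediction weights.}
For $\bx\in\xx^n$ and $x_0\in\xx$, we have $f_n(x_0)=\sum_iw_iy_i$ with $w=(K[\bx]+\tau_n)^{-1}(K(x_i,x_0))_i$. Let $A=(K[(\bx,x_0)]+\tau_n)^{-1}$, and let $A_{00}$ be its diagonal entry at $x_0$. Block inversion gives
\[
\tr A=\tr(K[\bx]+\tau_n)^{-1}+A_{00}(1+|w|^2).
\]
Moreover, $\tau_nA_{00}=1-\ell(x_0\mid\bx)$ and $\df((\bx,x_0);\tau_n)=n+1-\tau_n\tr A$. Hence
\[
\Delta(x_0):=\df((\bx,x_0);\tau_n)-\df(\bx;\tau_n)=\ell(x_0\mid\bx)-\bigl(1-\ell(x_0\mid\bx)\bigr)|w|^2 .
\]
Since $\Delta(x_0)\ge0$, it follows that
\begin{equation}\label{eq:inc}
\ell(x_0\mid\bx)-\min\{1,|w|^2\}\le\Delta(x_0)\le\ell(x_0\mid\bx).
\end{equation}

\emph{A distribution with large weights.}
Fix $z\in\xx$, and let $\nu_t$ be the mixture of $\nu$, with weight $t$, and the point mass at $z$, with weight $1-t$. Here $t\in[t_0,1/2]$ and $t_0=1/(2R)$. For independent $\bx\sim\nu_t^{\otimes n}$ and $x_0\sim\nu$, define
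\[
F_n(t)=e_{\nu_t}(n+1,\tau_n),\qquad v_n(t)=\E\min\{1,|w|^2\}.
\]
The function $F_n$ is a polynomial in $t$, and by symmetry
\[
F_n(t)=t\,\E\ell(x_0\mid\bx)+(1-t)\,\E\ell(z\mid\bx),\qquad F_n'(t)=\E\Delta(x_0)-\E\Delta(z).
\]
In any tuple, the copies of $z$ have total leverage at most one, by Lemma~\ref{lem:df}(i) and (ii). Thus $(1-t)\,\E\ell(z\mid\bx)\le1/(n+1)$. With \eqref{eq:inc}, this gives
\[
F_n'(t)\ge F_n(t)/t-v_n(t)-O(1/n),
\]
uniformly in $t$. Integrating the derivative of $F_n(t)/t$, we get
\begin{equation}\label{eq:int}
\int_{t_0}^{1/2}\frac{v_n(t)}t\,dt\ge\frac{F_n(t_0)}{t_0}-2F_n(1/2)-O(1/n).
\end{equation}

Let $n\in\mathcal N$, and let $S$ be the number of points drawn from $\nu$ in a sample of size $n+1$ from $\nu_t$. At $t=t_0$, we have $S\le\lfloor n/R\rfloor$ with probability tending to one. Lemma~\ref{lem:df}(i) then gives
\[
F_n(t_0)\ge\frac c{n+1}\,\E\bigl[S\,\mathbf 1\{S\le\lfloor n/R\rfloor\}\bigr]=ct_0-o(1).
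\]
The same lemma gives $F_n(1/2)\le e_\nu(n+1,\tau_n)+1/(n+1)\le c/4+o(1)$. So the right side of \eqref{eq:int} is at least $c/2-o(1)$ on $\mathcal N$. By the reverse Fatou lemma, $\limsup v_n(t)>0$ for some fixed $t$. For this $t$, there is $b>0$ such that
\begin{equation}\label{eq:weights}
\limsup_{n\to\infty}\PP(|w|\ge b)>0 .
\end{equation}

\emph{The labels.}
Let $c_0$ be the constant of Lemma~\ref{lem:pz}. By universality, there is $\eta\in\hh$ with $0<\eta\le\min\{1/2,c_0b/4\}$ on $\xx$. Let $P$ have marginal $\nu_t$ and labels in $\{\pm1\}$ with conditional mean $\eta$. Then
\[
f_n(x_0)=\eta(x_0)+\Bigl\langle\eta,\sum_iw_iK_{x_i}-K_{x_0}\Bigr\rangle+\sum_iw_i(y_i-\eta(x_i)).
\]
The vector $w$ minimizes $\|\sum_iw_iK_{x_i}-K_{x_0}\|^2+\tau_n|w|^2$. For almost every $x_0$ and every $\eps>0$, the set $\{x:\|K_x-K_{x_0}\|<\eps\}$ has positive $\nu_t$-measure. If it contains $T$ sample points, uniform weights on these points give the value at most $\eps^2+n\la_n/T$, which tends to $\eps^2$ almost surely. Hence the second term tends to zero in probability. It does not depend on the labels.

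Condition on inputs for which $|w|\ge b$ and the second term is at most $c_0b/4$. By Lemma~\ref{lem:pz}, the third term is at most $-c_0b$ with probability at least $c_0$, and then $f_n(x_0)<0$. Since $\nu_t\ge t\nu$ and $\min\eta>0$, \eqref{eq:weights} gives $\limsup\E\,\mathcal E_{\nu_t}(f_n)>0$. This contradicts (c).
\end{proof}

\begin{rmk}\label{rmk:gap}
For a non-quadratic loss and an arbitrary kernel, we do not prove that universal consistency implies \eqref{DF}. By Proposition~\ref{prop:rich} and Theorem~\ref{thm:general}, a counterexample would have no rich set, would violate the entropy bound in \textnormal{(c)}, and would be inconsistent in sample. The next section rules this out for Gaussian and Sobolev kernels.
\end{rmk}

\section{Gaussian and Sobolev Kernels}\label{sec:examples}

We now take $\xx=[0,1]^d$ and make \eqref{DF} explicit. The loss is any loss satisfying Assumption~\ref{asp}, so the results apply to the SVM. For the lower bounds, recall that $u^\top K[\bx]^{-1}u$ is the least squared norm of a function with values $u$ at the distinct points $\bx$. Hence $K[\bx]\succeq1/\Lambda$ whenever every $u$ has an interpolant of squared norm at most $\Lambda|u|^2$.

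\begin{thm}[Gaussian kernel]\label{thm:gauss}
Let $K(x,x')=\exp(-|x-x'|^2/\rho^2)$ with $\rho>0$ fixed. The kernel machine is universally consistent if and only if
\[
\la_n\to0\qquad\text{and}\qquad\log(1/\la_n)=o(n^{1/d}\log n).
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:zero}, we may assume that $\la_n\to0$. We use the expansion
\begin{equation}\label{eq:gauss}
K(x,x')=e^{-(|x|^2+|x'|^2)/\rho^2}\sum_{j\ge0}\frac{(2x\cdot x'/\rho^2)^j}{j!}.
\end{equation}

\emph{Sufficiency.}
The terms with $j<k$ form a kernel of rank at most $k^d$. The other terms form a kernel whose diagonal is at most $(2d/\rho^2)^k/k!$. By Lemma~\ref{lem:df}(ii),
\[
\df(\bx;\tau_n)\le k^d+\frac{(2d/\rho^2)^k}{k!\,\la_n},\qquad\bx\in\xx^n .
\]
For $k=\lceil\eps n^{1/d}\rceil$ we have $\log k!\sim(\eps/d)\,n^{1/d}\log n$, so the last term tends to zero. As $\eps>0$ is arbitrary, \eqref{DF} holds, and Theorem~\ref{thm:general}(a) applies.

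\emph{Necessity.}
Suppose that $\log(1/\la_n)\ge b\,n^{1/d}\log n$ along a subsequence, with $b>0$. By Proposition~\ref{prop:rich}, it suffices to show that $\xx$ is rich.

In one variable, \eqref{eq:gauss} shows that $e^{-t^2/\rho^2}\sum_{j<k}p_jt^j$ has squared norm at most $\sum_jp_j^2\,j!\,(\rho^2/2)^j$. Take $k$ nodes in $[0,1]$ with spacing $r/k$, where $0<r\le1$. The coefficient vector of each Lagrange polynomial has $\ell^1$ norm at most $(2k/r)^k$. So every unit vector of values has an interpolant of squared norm at most
\[
k\,e^{2/\rho^2}(2k/r)^{2k}\,k!\,\max\{1,\rho^2/2\}^k\le k^{4k},
\]
where the inequality holds for $k$ large in terms of $r$ and $\rho$. The Gram matrix of a product grid is a tensor product of univariate Gram matrices. Therefore, every cube of side $r$ in $\xx$ contains $k^d$ points whose Gram matrix is at least $k^{-4dk}$.

Let $\eps=\min\{1,b/8\}$ and $k=\lfloor\eps n^{1/d}\rfloor$. For all large $n$ in the subsequence,
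\[
k^{-4dk}\ge\exp\bigl(-\tfrac b2\,n^{1/d}\log n\bigr)\ge\tau_n .
\]
These points thus have at least $k^d/2>\eps^dn/3$ degrees of freedom, and padding them to $n$ points can only increase this number. Since $\eps$ does not depend on the cube, $\xx$ is rich.
\end{proof}

We call $K$ a \emph{Sobolev kernel of order $s>d/2$} if $\hh=H^s([0,1]^d)$ with equivalent norms. The Mat\'ern kernels are of this type, including the Laplace kernel, for which $s=(d+1)/2$. Sufficiency in the next theorem is known for the usual losses \cite[Chapter 7]{sc}. The new part is necessity.

\begin{thm}[Sobolev kernels]\label{thm:sob}
For a Sobolev kernel of order $s$, the kernel machine is universally consistent if and only if
\[
\la_n\to0\qquad\text{and}\qquad n^{2s/d}\la_n\to\infty .
\]
\end{thm}

\begin{proof}
Again we may assume that $\la_n\to0$.

\emph{Sufficiency.}
Divide $\xx$ into cubes of side $h=1/\lceil\la_n^{-1/(2s)}\rceil$. In each cube, place a rescaled copy of a fixed set of nodes that is unisolvent for polynomials of degree less than $s$. By Lemma~\ref{lem:sob}(ii), polynomial interpolation at these nodes recovers $f(x)$ up to $Ch^{s-d/2}\|f\|$. Hence, if $V$ is spanned by the kernel sections at all the nodes, $\dim V\le Ch^{-d}$ and $\dist(K_x,V)\le Ch^{s-d/2}$ for all $x$. Lemma~\ref{lem:df}(ii) gives
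\[
\df(\bx;\tau_n)\le Ch^{-d}+Ch^{2s-d}/\la_n\le C\la_n^{-d/(2s)}=o(n),\qquad\bx\in\xx^n,
\]
and Theorem~\ref{thm:general}(a) applies.

\emph{Necessity.}
Suppose that $n^{2s/d}\la_n\to b\in[0,\infty)$ along an infinite set $\mathcal N$, so that $\tau_n=(b+o(1))\,n^{1-2s/d}$. The \emph{core} of a cube is the concentric cube of half its side. By Lemma~\ref{lem:sob}(iii), points lying in the cores of distinct cubes of a grid of side $h$ satisfy
\begin{equation}\label{eq:cores}
K[\bx]\succeq h^{2s-d}/C .
\end{equation}

\emph{Case $b=0$.}
In any cube of side $r$, take $n$ such points with $h=r/\lceil n^{1/d}\rceil$. Then $h^{2s-d}/\tau_n\to\infty$, so $\df(\bx;\tau_n)/n\to1$ along $\mathcal N$. Hence $\xx$ is rich, and Proposition~\ref{prop:rich} applies.

\emph{Case $b>0$.}
Let $\mu$ be uniform on $\xx$, and let $h=1/\lceil n^{1/d}\rceil$. There are at least $n$ cores, each of measure at least $4^{-d}/n$. So the expected number of cores that contain a sample point is at least $(1-e^{-4^{-d}})n$. Select one point in each of them. Since $h^{2s-d}/\tau_n$ is bounded below, \eqref{eq:cores} and Lemma~\ref{lem:df}(i) show that $e_\mu(n,\tau_n)$ is bounded away from zero on $\mathcal N$. By Lemma~\ref{lem:sob}(i), $\Ent(\eps\sqrt{\la_n})=O(\la_n^{-d/(2s)})=O(n)$ on $\mathcal N$. Theorem~\ref{thm:general}(c) concludes the proof.
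\end{proof}

Finally, we identify the sequences that are safe regardless of the kernel. They include $\la_n=1/(2Cn)$, which is the SVM with a fixed cost parameter $C$.

\begin{cor}[All kernels at once]
The kernel machine is universally consistent for every continuous universal kernel on $[0,1]^d$ if and only if $\la_n\to0$ and $\liminf n\la_n>0$.
\end{cor}

\begin{proof}
We may assume that $\la_n\to0$. By compactness, for each $\eps>0$ there is a finite-dimensional subspace $V$ within distance $\eps$ of every $K_x$. Then $e_\mu(n,\tau_n)\le\dim V/n+\eps^2/\tau_n$, so $\liminf\tau_n>0$ implies \eqref{DF}.

If $\liminf\tau_n=0$, choose an infinite set $\mathcal N$ with $\sum_{n\in\mathcal N}\tau_n<\infty$, and let
\[
K(x,x')=e^{-|x-x'|}+\sum_{n\in\mathcal N}\tau_n\,e^{-n^2|x-x'|}.
\]
This kernel is continuous, and it is universal because its RKHS contains that of the Laplace kernel. For $n\in\mathcal N$, take $n$ points with spacing $r/n$ on any segment of length $r$. Once $ne^{-rn}\le1/2$, diagonal dominance of the term of index $n$ gives $K[\bx]\succeq\tau_n/2$, and so $\df(\bx;\tau_n)\ge n/3$. Thus $\xx$ is rich, and Proposition~\ref{prop:rich} applies.
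\end{proof}

\section{Conclusions and future work}

Degrees of freedom are commonly used to bound the risk of kernel methods from above. We have shown that they also mark the exact boundary of universal consistency. This holds for clipped kernel ridge regression with every continuous universal kernel, and for support vector machines and kernel logistic regression with Gaussian and Sobolev kernels.

The most immediate question is whether the exception in Remark~\ref{rmk:gap} can occur. It would also be useful to have equivalence theorems for bandwidths that vary with $n$, for machines with an unpenalized offset, and for parameters selected from the data.

\begin{thebibliography}{99}

\bibitem{bjm} P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe. Convexity, classification, and risk bounds. \emph{J. Amer. Statist. Assoc.} 101 (2006).

\bibitem{bllt} P.~L. Bartlett, P.~M. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA} 117 (2020).

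\bibitem{bbp} D. Beaglehole, M. Belkin, and P. Pandit. On the inconsistency of kernel ridgeless regression in fixed dimensions. \emph{SIAM J. Math. Data Sci.} 5 (2023). arXiv:2205.13525.

\bibitem{bs} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73 (1967).

\bibitem{buch} S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. \emph{COLT} (2022).

\bibitem{cdv} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7 (2007).

\bibitem{dgkl} L. Devroye, L. Gy\"orfi, A. Krzy\.zak, and G. Lugosi. On the strong universal consistency of nearest neighbor regression function estimates. \emph{Ann. Statist.} 22 (1994).

\bibitem{dk} L. Devroye and A. Krzy\.zak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. \emph{J. Statist. Plann. Inference} 23 (1989).

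\bibitem{ds} T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34 (1980).

\bibitem{haas} M. Haas, D. Holzm\"uller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS} (2023). arXiv:2305.14077.

\bibitem{kuhn} T. K\"uhn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. \emph{J. Complexity} 27 (2011).

\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{muthu} V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, and A. Sahai. Classification vs regression in overparameterized regimes: Does the loss function matter? \emph{J. Mach. Learn. Res.} 22 (2021).

\bibitem{rz} A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT} (2019).

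\bibitem{st02} I. Steinwart. Support vector machines are universally consistent. \emph{J. Complexity} 18 (2002).

\bibitem{st05} I. Steinwart. Consistency of support vector machines and other regularized kernel classifiers. \emph{IEEE Trans. Inform. Theory} 51 (2005).

\bibitem{sc} I. Steinwart and A. Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem{stone} C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5 (1977).

\bibitem{zhang04} T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Ann. Statist.} 32 (2004).

\bibitem{zhang05} T. Zhang. Learning bounds for kernel regression using effective data dimensionality. \emph{Neural Comput.} 17 (2005).

\end{thebibliography}

\appendix

\section{Rademacher averages, random sums and Sobolev spaces}\label{sec:app}

The first lemma controls the complexity of clipped functions. After clipping, a large eigenvalue of the Gram matrix counts as one dimension, whatever its size. This is what improves on the covering argument in the Gaussian case.

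\begin{lem}\label{lem:rad}
For all $b,M,\eps>0$ there is $C$ such that, for all $n$, all $\tau>0$ and all $\bx\in\xx^n$,
\[
\E_\sigma\sup_{\tau\|f\|^2\le bn}\frac1n\sum_{i=1}^n\sigma_i[f(x_i)]_M\le\eps+C\,\frac{\df(\bx;\tau)}n ,
\]
where the $\sigma_i$ are independent uniform signs.
\end{lem}

\begin{proof}
The left side is at most $M$. So it suffices to find $\theta\in(0,1/2)$ such that it is at most $\eps$ whenever $\df(\bx;\tau)\le\theta n$, and then to take $C=M/\theta$.

Suppose that $\df(\bx;\tau)\le\theta n$. Let $V\subset\R^n$ be spanned by the eigenvectors of $K[\bx]$ with eigenvalues above $\tau$. Then $\dim V\le2\theta n$, and the other eigenvalues sum to at most $2\tau\theta n$. Each vector $(f(x_i))_i$ under consideration equals $K[\bx]^{1/2}\alpha$ with $|\alpha|^2\le bn/\tau$. Hence it lies in $V+E$, where $E$ is an ellipsoid of Gaussian mean width at most $n\sqrt{2b\theta}$. By Sudakov's inequality \cite[Chapter 3]{lt}, $E$ is covered by at most $\exp(C'b\theta n/\eps^2)$ Euclidean balls of radius $\eps\sqrt n/4$, where $C'$ is an absolute constant.

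Fix a center $v$ of this cover. Let $T=(\eps/4)\mathbb Z\cap[-M,M]$, and let $J$ be its cardinality. For $u\in V$, the pattern $(\mathbf 1\{u_i+v_i\ge t\})_{i\le n,\,t\in T}$ determines each $[u_i+v_i]_M$ up to $\eps/4$. These patterns are cut out by $Jn$ affine inequalities on $V$, so their VC dimension is at most $\dim V$. By Sauer's lemma, there are at most $(eJ/(2\theta))^{2\theta n}$ of them.

Clipping is $1$-Lipschitz. So all the clipped vectors lie within $\eps\sqrt n/2$ of a subset of $[-M,M]^n$ with at most $e^{n\chi(\theta)}$ elements, where
\[
\chi(\theta)=C'b\theta/\eps^2+2\theta\log(eJ/(2\theta)).
\]
The maximal inequality for finite sets bounds the Rademacher average by $\eps/2+M\sqrt{2\chi(\theta)}$. This is at most $\eps$ for small $\theta$.
\end{proof}

Next we record a standard one-sided bound for weighted sums.

\begin{lem}\label{lem:pz}
Let $\xi_1,\dots,\xi_n$ be independent and centered, with $|\xi_i|\le2$ and $\E\xi_i^2\ge3/4$. For $w\in\R^n$, let $Z=\sum_iw_i\xi_i$. Then $\E Z^4\le48|w|^4$, and $\PP(Z\le-c_0|w|)\ge c_0$ for an absolute constant $c_0>0$.
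\end{lem}

\begin{proof}
Assume that $|w|=1$. The first bound follows by expanding the fourth power. By H\"older's inequality, $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge3/32$. Since $Z$ is centered, $\E Z_-\ge3/64$, while $\E Z_-^2\le4$. The Paley--Zygmund inequality for $Z_-$ gives the second bound.
\end{proof}

We close with the classical facts used in Theorem~\ref{thm:sob}.

\begin{lem}\label{lem:sob}
For a Sobolev kernel of order $s>d/2$ on $[0,1]^d$, there is $C$ such that the following statements hold.
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=3pt]
\item $\Ent(\eps)\le C\eps^{-d/s}$ for $0<\eps\le1$.
\item For every cube $Q\subset[0,1]^d$ of side $h$ and every $f\in\hh$, there is a polynomial $p$ of degree less than $s$ with $\sup_Q|f-p|\le Ch^{s-d/2}\|f\|$.
\item Let $Q_1,\dots,Q_k\subset[0,1]^d$ be cubes of side $h$ with disjoint interiors. For every $u\in\R^k$, there is $g\in\hh$ that equals $u_j$ on the core of $Q_j$ for all $j$ and satisfies $\|g\|^2\le Ch^{d-2s}|u|^2$.
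\end{enumerate}
\end{lem}

\begin{proof}
Statement (i) is the Birman--Solomyak theorem \cite{bs}. Statement (ii) is the Bramble--Hilbert lemma of integer or fractional order \cite{ds}, combined with the Sobolev embedding on the rescaled cube.

For (iii), fix a smooth function with compact support in $(0,1)^d$ that equals one on the core. Let $g_j$ be its rescaling to $Q_j$, and let $g=\sum_ju_jg_j$. The supports are disjoint, so $\|g\|_{H^m(\R^d)}^2\le C_mh^{d-2m}|u|^2$ for every integer $m\ge0$. With $m=\lceil s\rceil$, the inequality $\|g\|_{H^s}\le\|g\|_{L^2}^{1-s/m}\|g\|_{H^m}^{s/m}$ gives the claim.
\end{proof}

\end{document}
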